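\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\psiw}{\psi^{\mathrm{win}}}

\title{Sharp Rates for Adaptive-Adversary-Resistant\\ Dynamic Self Allocation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sharded blockchains in which nodes pick their own shards must stop an adaptive adversary from crowding out the honest nodes of any one shard. The Free2Shard paper models this as a repeated game in which honest power $\gamma$ and adversarial power $1-\gamma$ are divided among $K$ shards. Its main theorem gives every shard a time-averaged honest fraction of at least $\gamma(1-\sqrt{K/T})$ after $T$ rounds. We improve this to $\gamma-\kappa\ln K/T$, where $\kappa=\gamma(1-\gamma)/\rho$ and $\rho$ is the positive root of $\rho=1-e^{-\rho/\gamma}$. The constant is the best possible: for fixed $\gamma$ and $T\ge\ln^3K$, no policy improves on our bound by more than $O(1/T)$.

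Two extensions follow. (a) If the guarantee must hold on every window of $L$ rounds, the optimal loss is $(1+o(1))\kappa\ln(KL)/L$ as $L/\ln K\to\infty$. (b) If the honest nodes among $N$ nodes sample their shards independently and know the past honest fractions, the loss is at most $2K/N+\ln(K/\delta)/T$ with probability $1-\delta$. When shards outnumber nodes, the long-run honest fraction comes arbitrarily close to half of the information theoretic limit or better, where the earlier analysis lost a factor $\log N$.
\end{abstract}

\section{Introduction}

Sharding increases the throughput of a blockchain by letting each node maintain only a part of the ledger. If the assignment of nodes to shards is public, an adaptive adversary can corrupt the few nodes assigned to one shard. The Free2Shard architecture of Rana, Kannan, Tse and Viswanath \cite{f2s,f2sj} avoids this by ordering all shard blocks in one consensus engine and letting nodes choose their shards. The remaining threat is to liveness: the adversary can move into one shard and produce most of its blocks. A \emph{dynamic self-allocation} (DSA) policy tells the honest nodes how to move in response.

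If a fraction $\gamma$ of the nodes is honest, no policy can promise every shard an honest fraction above $\gamma$. The main theorem of \cite{f2s} states that a policy based on Blackwell approachability comes within $\gamma\sqrt{K/T}$ of this limit, on average over $T$ rounds and in all $K$ shards. That bound is vacuous until $T$ exceeds $K$. The delay matters, since it is the time for which a shard may go without a throughput guarantee.

This paper determines how fast the limit can be approached. We measure a shard by its \emph{deficit}, the cumulative amount by which its honest fraction has fallen short of $\gamma$. Our main result is a policy that keeps every deficit below $\kappa\ln K$ \emph{at all times}, for an explicit $\kappa=\kappa(\gamma)<\gamma$. We also give an attack that forces a deficit of $\kappa\ln K-O(1)$ on every policy within $\ln^3K$ rounds, for fixed $\gamma$. For example, let $\gamma=1/2$ and $K=1000$. The bound of \cite{f2s} certifies an honest fraction of $0.45$ in every shard after $10^5$ rounds. Ours does so after $44$.

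The gain comes from the curvature of the payoff. An adversary that crowds some shards must leave others, and the honest fraction gained there outweighs the fraction lost. The approachability argument discards this surplus. We use it to run exponential weights at a constant learning rate, and we find the largest rate that the surplus supports.

Section~\ref{sec:background} places these results among earlier ones. Section~\ref{sec:dsa} defines the game and presents the policies and the limits on them. Section~\ref{sec:system} discusses what they mean for a sharded system. Proofs not given in the text are in Appendix~\ref{app:proofs}.

\section{Background and Motivation}
\label{sec:background}

\noindent\textbf{Security Model.} We work in the allocation model of \cite[Section 3]{f2s}. In each round the honest nodes choose shards. The adversary sees the resulting allocation and then places its own power, with no limit on its computation or on how fast it moves. Earlier rounds are known to the honest nodes. Safety is provided by the consensus engine and is not our subject. Comparisons with Free2Shard refer to the statements in the arXiv version \cite{f2s}.

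\subsection{Approachability}

The Free2Shard policy allocates honest power in proportion to each shard's lag behind $\gamma$. Its analysis follows Blackwell \cite{blackwell} and tracks a Euclidean distance, which is the source of the factor $\sqrt K$. Approachability in the $\ell_\infty$ norm is known to have rate $O(\sqrt{\log K/T})$ \cite{perchet,lee,dann}. The exponential weights argument behind that rate can be run on the separation inequality of \cite{f2s}, and this is the best bound we know how to obtain for the present game from earlier work. Faster rates are known under conditions on a finite game \cite{mannor}, and for target sets with smooth boundary \cite{shimkin}. Here the payoff is nonlinear and the target is a corner of a box.

\emph{Finitely many nodes.} The distributed policy of \cite{f2s} has an error term that decays as $T^{-1/4}$. Its analysis needs $N=\Omega(K\log K)$ nodes to get close to $\gamma$, and loses a factor $\log N$ when $N<K$. Unequal targets for different shards are studied there by simulation, with the theory left open.

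\subsection{Prediction with expert advice and cup games}

Our policies use exponential weights \cite{lw}. The principle that curvature permits a constant learning rate, and hence a loss proportional to $\ln K$, is Vovk's mixability \cite{vovk}. Vovk also proved that the resulting constant is optimal for prediction games. Our window policy uses the Fixed Share update \cite{hw}, whose optimality on intervals for prediction was shown in \cite{adamskiy}. We do not rely on these theorems: in our game the payoff of each shard depends on the honest allocation itself, and the adversary has one budget for all shards. Our attacks borrow the idea of splitting a potential into groups from drifting games \cite{schapire}. Logarithmic backlog, forced by repeatedly abandoning the best-served positions, is familiar from cup games \cite{dietz,bender}.

\subsection{Our Contribution}

Fix $\gamma\in(0,1)$. The first two items concern divisible honest power, as does the main theorem of \cite{f2s}.
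\begin{itemize}
\item \textbf{The optimal rate.} The worst deficit can be held to $\kappa\ln K$ for all $K$ and $T$ (Theorem~\ref{thm:main}). This is optimal up to an additive constant when $T\ge\ln^3K$, and up to a factor $1+o(1)$ when $K\to\infty$ and $T/\ln K\to\infty$ (Theorem~\ref{thm:converse}).
\item \textbf{Every window.} For a given window length $L$, the optimal worst deficit over all windows is $(1+o(1))\kappa\ln(KL)$ as $L/\ln K\to\infty$ (Theorem~\ref{thm:window}).
\item \textbf{Finitely many nodes.} One randomized policy covers all $N$, all $K$ and unequal targets (Theorem~\ref{thm:dist}). For equal targets its expected loss is $O(K/N+\log K/T)$. Among policies in which nodes sample independently from a common distribution, this order is optimal when $\gamma N\ge K$ and $T\ge\log_2K$ (Propositions~\ref{prop:halving} and~\ref{prop:sampling}).
\end{itemize}

\section{Dynamic Self Allocation Engine}
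\label{sec:dsa}

\noindent\textbf{Problem Statement.} Let $K\ge2$, $0<\gamma<1$ and $\beta=1-\gamma$. In round $t$ a policy $f$ uses the past to choose honest powers $\gamma_i(t)\ge0$ with sum $\gamma$. Having seen them, the adversary chooses powers $\beta_i(t)\ge0$ with sum $\beta$. The honest fraction of shard $i$, its time average, and its deficit are
\[
r_i(t)=\frac{\gamma_i(t)}{\gamma_i(t)+\beta_i(t)},\qquad
\bar r_i(T)=\frac1T\sum_{t=1}^Tr_i(t),\qquad
D_i(T)=\sum_{t=1}^T\bigl(\gamma-r_i(t)\bigr).
\]
A shard with no honest power produces no honest blocks, and we set $r_i(t)=0$ for it. Write $p_i(t)=\gamma_i(t)/\gamma$ and $p(A)=\sum_{i\in A}p_i$. The guarantee of a policy and the value of the game are
\[
\psi_f(T)=\inf_{\text{adversary}}\ \min_i\bar r_i(T),\qquad \psi(T)=\sup_f\psi_f(T).
\]

\noindent\textbf{Information Theoretic Limits.} As observed in \cite{f2s}, the adversary can \emph{mirror} the honest nodes by playing $\beta_i=\beta p_i$. This makes $r_i\le\gamma$ in every shard, so $\psi(T)\le\gamma$. Mirroring also preserves any deficit already created. A simple attack, given in Appendix~\ref{app:moves}, creates a logarithmic one.

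\begin{proposition}\label{prop:halving}
For all $T\ge1$, \ $\psi(T)\le\gamma-\dfrac{\beta\gamma}{2T}\min\{T,\lfloor\log_2K\rfloor\}$.
\end{proposition}

\subsection{Approach}

\noindent\textbf{Conservation of power.} Since $\gamma p_i/r_i=\gamma_i+\beta_i$ whenever $p_i>0$, every round satisfies
\begin{equation}\label{eq:harmonic}
\sum_{i:\,p_i>0}p_i\,\frac{\gamma}{r_i}\le1 .
\end{equation}
Thus the weighted \emph{harmonic} mean of the honest fractions is at least $\gamma$. The analysis in \cite{f2s} uses the weaker fact that the weighted arithmetic mean is at least $\gamma$.

\smallskip
\noindent\textbf{The critical constant.} The function $x\mapsto1-e^{-x/\gamma}-x$ is strictly concave, vanishes at $0$ and is negative at $1$. It is positive at $\beta$, because $e^{-\beta/\gamma}<1/(1+\beta/\gamma)=\gamma$. So it has a unique positive root $\rho$, and $\beta<\rho<1$. We set
\begin{equation}\label{eq:kappa}
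\rho=1-e^{-\rho/\gamma},\qquad \kappa=\frac{\beta\gamma}{\rho}<\gamma .
\end{equation}
For $\gamma=1/2$ this gives $\rho\approx0.797$ and $\kappa\approx0.314$.

Here is the intuition for \eqref{eq:kappa}. Suppose the adversary withdraws from shards holding a small share $\pi$ of the honest power. Their deficits fall by $\beta$, and all other deficits rise by about $\beta\gamma\pi$. If honest power is proportional to $e^{D_i/\kappa}$, then $\sum_ie^{D_i/\kappa}$ is unchanged to first order in $\pi$ exactly when $1-e^{-\beta/\kappa}=\beta\gamma/\kappa$. This is \eqref{eq:kappa}. We show next that no adversarial move increases this sum.

\subsection{Dynamic Self Allocation}

Define the exponential policy
\begin{equation}\label{eq:policy}
f^{\exp}:\qquad \gamma_i(t)=\gamma\,\frac{e^{D_i(t-1)/\kappa}}{\sum_{k=1}^Ke^{D_k(t-1)/\kappa}} .
\end{equation}
It uses the same information as the Free2Shard policy and does not depend on the horizon.

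\begin{theorem}\label{thm:main}
Against every adversary, $f^{\exp}$ keeps $D_i(T)\le\kappa\ln K$ for all $i$ and all $T\ge1$. Hence
\[
\psi_{f^{\exp}}(T)\ \ge\ \gamma-\frac{\kappa\ln K}{T}\ \ge\ \gamma\Bigl(1-\frac{\ln K}{T}\Bigr).
\]
\end{theorem}

\begin{proof}
Put $\eta=1/\kappa$. We first show that
\begin{equation}\label{eq:pointwise}
G(r):=1+\eta\gamma\Bigl(\frac\gamma r-1\Bigr)-e^{\eta(\gamma-r)}\ \ge\ 0\qquad\text{for }0<r\le1 .
\end{equation}
We have $G(\gamma)=0$, and $G(1)=1-\rho-e^{-\rho/\gamma}=0$ by \eqref{eq:kappa}. The derivative $G'(r)=\eta\,(e^{\eta(\gamma-r)}-\gamma^2/r^2)$ has the sign of
\[
J(r)=\eta(\gamma-r)+2\ln(r/\gamma).
\]
The function $J$ is strictly concave and vanishes at $\gamma$. By Rolle's theorem applied to $G$, it also vanishes at some $r_0\in(\gamma,1)$. So $J$ is negative on $(0,\gamma)$, positive on $(\gamma,r_0)$ and negative on $(r_0,1]$. Therefore $G$ decreases to $G(\gamma)=0$, increases, and then decreases to $G(1)=0$. This proves \eqref{eq:pointwise}.

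Averaging \eqref{eq:pointwise} and using \eqref{eq:harmonic}, we find that in any round in which all $p_i>0$,
\begin{equation}\label{eq:mix}
\sum_ip_i\,e^{(\gamma-r_i)/\kappa}\le1 ,
\end{equation}
whatever the adversary does. Let $W(t)=\sum_ie^{D_i(t)/\kappa}$. Under \eqref{eq:policy}, the left side of \eqref{eq:mix} in round $t$ equals $W(t)/W(t-1)$. Hence $e^{D_i(T)/\kappa}\le W(T)\le W(0)=K$.
\end{proof}

Together with Proposition~\ref{prop:halving}, this shows that $\gamma-\psi(T)=\Theta(\min\{1,\log K/T\})$ for fixed $\gamma$ and all $K$ and $T$. The next theorem shows that the constant $\kappa$ cannot be improved either.

\begin{theorem}\label{thm:converse}
For all $K\ge2$ and $T\ge1$,
\[
\psi(T)\ \le\ \gamma-\frac{\kappa\ln K}{T}+\frac{\kappa\ln(162/\rho)}{T}+20\kappa\Bigl(\frac{\ln K}{\rho T}\Bigr)^{3/2}.
\]
In particular, for fixed $\gamma$ and $T\ge\ln^3K$, we have $\psi(T)=\gamma-(\kappa\ln K-O(1))/T$.
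\end{theorem}

\noindent\textbf{Outline of Proof.} The adversary keeps exponential weights $w_i$ of its own, at a rate slightly above $1/\kappa$. It divides the shards into groups of small weight. Some group holds at least its proportionate share of the honest power, and the adversary withdraws from that group. A single heavy shard cannot be divided, which causes a second-order loss. We pay for this loss with the quadratic term of the potential $\sum_i(w_i+w_i^2)$. This potential grows geometrically until one deficit is large. The details are in Appendix~\ref{app:converse}. The attack responds to the realized allocation, so it works against randomized policies as well.

\subsection{Guarantees on Every Window}

An average taken from round $1$ lets a shard build up a surplus and then be starved. To exclude this, we ask for a guarantee on every window of $L$ consecutive rounds:
\[
\psiw(L)=\sup_f\ \inf_{\text{adversary}}\ \inf_{s\ge0}\ \min_i\ \frac1L\sum_{t=s+1}^{s+L}r_i(t).
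\]
Given $L\ge2$, start from $w_i(0)=1$ and play
\begin{equation}\label{eq:share}
p_i(t)=\frac{w_i(t-1)}{\sum_kw_k(t-1)},\qquad
w_i(t)=\Bigl(1-\frac1L\Bigr)w_i(t-1)\,e^{(\gamma-r_i(t))/\kappa}+\frac1L .
\end{equation}

\begin{theorem}\label{thm:window}
Let $K,L\ge2$. Policy \eqref{eq:share} shows that
\[
\psiw(L)\ge\gamma-\frac{\kappa\ln(4KL)}{L}.
\]
Conversely, there is a constant $C$ depending only on $\gamma$ such that
\[
\psiw(L)\le\gamma-\frac{\kappa\ln(KL)}{L}\left(1-C\,\frac{\ln\ln(KL)}{\ln(KL)}-C\sqrt{\frac{\ln K}{L}}\right).
\]
\end{theorem}

\begin{proof}[Proof of the first inequality]
Let $W(t)=\sum_iw_i(t)$. By \eqref{eq:mix}, $W(t)\le(1-1/L)W(t-1)+K/L$, so $W(t)\le K$ for all $t$. Also $w_i(s)\ge1/L$ for all $s$. Therefore
\[
K\ge w_i(s+L)\ge\frac1L\Bigl(1-\frac1L\Bigr)^Le^{(D_i(s+L)-D_i(s))/\kappa}\ge\frac1{4L}\,e^{(D_i(s+L)-D_i(s))/\kappa}.\qedhere
\]
\end{proof}

The converse is proved in Appendix~\ref{app:window}. It shows that the extra term $\kappa\ln L$ is unavoidable even with two shards.

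\subsection{Distributed Dynamic Self Allocation}

We now give up divisibility of the honest power. There are $N$ nodes, of which $n=\gamma N\ge1$ are honest. In round $t$ each honest node independently draws a shard from a common distribution $q(t)$. Now $p_i(t)$ is the fraction of the honest nodes that drew shard $i$, and $\gamma_i(t)=\gamma p_i(t)$. The adversary sees $p(t)$ before it moves. As in the analysis of \cite{f2s}, the past values $r_i(t)$ are known to all honest nodes.

Each shard has a demand $\theta_i\in(0,1]$, meaning that it would like honest fraction $\gamma\theta_i$. Choose $0<\lambda\le3/2$ and put
\[
S=\sum_i\theta_i,\qquad \alpha=\frac{n}{n+S-1},\qquad \varphi(r)=1-e^{-\lambda r}.
\]
We have $\alpha\theta_i\le1$, because $n\theta_i\le n-1+\theta_i$. So the equation $\varphi(h_i)=\alpha\theta_i\varphi(\gamma)$ defines a level $h_i\in(0,\gamma]$. The policy is
\begin{equation}\label{eq:dist}
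q_i(t)=\frac{\theta_iu_i(t)}{\sum_k\theta_ku_k(t)},\qquad
u_i(t)=\exp\Bigl(\lambda th_i-\lambda\sum_{j<t}r_i(j)\Bigr).
\end{equation}

\begin{theorem}\label{thm:dist}
Let $0<\delta<1$. Against every adversary, with probability at least $1-\delta$, policy \eqref{eq:dist} satisfies, simultaneously for all $i$ and $T\ge1$,
\begin{equation}\label{eq:distbound}
\bar r_i(T)\ \ge\ h_i-\frac{\ln(K/\delta)}{\lambda T}\ \ge\ \Bigl(1-\frac\lambda2\Bigr)\frac{n}{n+S-1}\,\gamma\theta_i-\frac{\ln(K/\delta)}{\lambda T}.
\end{equation}
If $\lambda=1$ and all $\theta_i=1$, then on the same event
\begin{equation}\label{eq:disthom}
\min_i\bar r_i(T)\ \ge\ \gamma-\frac{2K}{N}-\frac{\ln(K/\delta)}{T}.
\end{equation}
\end{theorem}

\noindent\textbf{Outline of Proof.} The earlier analysis requires every targeted shard to receive nearly its expected number of nodes, and the union bound for this costs a logarithm. We allow shards to be empty. We apply \eqref{eq:harmonic} to the realized allocation and pass from $p(t)$ to $q(t)$ by the Cauchy--Schwarz inequality. The sampling then enters only through one second moment, which is at most $1/\alpha$. This gives an exponential supermartingale. See Appendix~\ref{app:dist}.

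\subsection{Number of Shards and Nodes}

\noindent\textbf{Many nodes.} By \eqref{eq:disthom}, a loss of at most $\varepsilon$ needs only $N\ge4K/\varepsilon$ and $T\ge2\ln(K/\delta)/\varepsilon$. Integrating over $\delta$ bounds the expected loss by $2K/N+(1+\ln K)/T$. For $T\ge\log_2K$, the second term has the right order by Proposition~\ref{prop:halving}, whose attack also works on realized allocations. The first term has the right order by the following result, proved in Appendix~\ref{app:sampling}.

\begin{proposition}\label{prop:sampling}
Let $n\ge K$. Suppose that in each round the honest nodes draw their shards independently from a common distribution, which may depend on the past. Then an adversary with divisible power can ensure, for every $T$,
\[
\E\min_i\bar r_i(T)\le\gamma-\frac{\beta}{12000}\cdot\frac KN .
\]
\end{proposition}

\noindent\textbf{Few nodes.} At most $n$ shards contain an honest node in any round. As in \cite[Section 3.4]{f2s}, mirroring therefore forces
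\begin{equation}\label{eq:outer}
\bar r_i(T)\le\gamma\quad\text{for all }i,\qquad\sum_i\bar r_i(T)\le\gamma n ,
\end{equation}
even if the honest nodes coordinate. With equal demands the limit is thus at most $\gamma\min\{1,n/K\}$. As $\lambda\to0$, the long-run guarantee in \eqref{eq:distbound} tends to $\gamma n/(n+K-1)$. This is always more than half of that bound, and its ratio to the bound tends to $1$ both as $n/K\to0$ and as $n/K\to\infty$.

\smallskip
\noindent\textbf{Heterogeneous demands.} By \eqref{eq:outer}, targets $\gamma\theta_i$ can be attained in the long run only if $\theta_i\le1$ and $S\le n$. In that case $\alpha>1/2$. So for every attainable vector of positive targets, policy \eqref{eq:dist} with small enough $\lambda$ delivers more than half of each target in the long run.

\section{System View}
\label{sec:system}

\noindent\textbf{Liveness.} With divisible power, policy \eqref{eq:share} gives every shard an average honest fraction of at least $\gamma/2$ on every window of $L$ rounds once $L\ge2\ln(4KL)$. Windows of length $O(\log K)$ suffice, however long the system has been running.

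\smallskip
\noindent\textbf{Partial deployment.} All our results hold for every $\gamma\in(0,1)$. If only some honest nodes follow the policy, one can let $\gamma$ be their share and count the rest as adversarial. Since $\kappa<\gamma$, the relative loss in Theorem~\ref{thm:main} is at most $\ln K/T$ however small that share is.

\smallskip
\noindent\textbf{Scope.} Our results concern the DSA engine. The full architecture of \cite{f2s} also uses $N=\Omega(K\log K)$ for state commitments and for its overhead bound, and we do not remove those requirements. Theorem~\ref{thm:dist} assumes that past honest fractions are known, while a deployment has to estimate them. Finally, when $T$ is of order $\ln K$ or smaller, we determine $\gamma-\psi(T)$ only up to a factor depending on $\gamma$.

\appendix
\section{Proofs}
\label{app:proofs}

\subsection{Adversarial moves and proof of Proposition~\ref{prop:halving}}
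\label{app:moves}

Write $\xi_i=(\gamma-r_i)/\beta$ for the increase of $D_i/\beta$ in one round. Since $r_i\le1$, we always have $\xi_i\ge-1$.

\begin{lemma}\label{lem:moves}
Given the honest allocation $p$, the adversary has the following moves.
\begin{enumerate}
\item[(i)] \emph{Withdrawal from $A$.} If $0\le\pi<1$ and $p(A)\ge\pi$, it can ensure $\xi_i\ge\gamma\pi$ for all $i\notin A$.
\item[(ii)] \emph{Tilt toward $B$.} If $p(B)\le P\le1$ and $0\le\sigma\le1/2$, it can ensure $\xi_i\ge\gamma(y_i-2y_i^2)$ for all $i$, where $y_i=\sigma(\mathbf 1_{i\in B}-P)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\mu_i\ge0$ satisfy $\sum_ip_i\mu_i\le1$. The adversary can place at least $\beta\mu_ip_i$ in each shard $i$. Then $r_i\le\gamma/(\gamma+\beta\mu_i)$, also when $p_i=0$, and so
\[
\xi_i\ge\frac{\gamma(\mu_i-1)}{\gamma+\beta\mu_i}.
\]
For (i), take $\mu_i=0$ on $A$ and $\mu_i=1/(1-\pi)$ elsewhere. Outside $A$ this gives $\xi_i\ge\gamma\pi/(1-\gamma\pi)\ge\gamma\pi$.

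For (ii), take $\mu_i=1+y_i$, so that $\sum_ip_i\mu_i=1+\sigma(p(B)-P)\le1$. Since $1+\beta y_i\ge1/2$,
\[
\xi_i\ge\frac{\gamma y_i}{1+\beta y_i}=\gamma\Bigl(y_i-\frac{\beta y_i^2}{1+\beta y_i}\Bigr)\ge\gamma(y_i-2y_i^2).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:halving}]
Let $m=\min\{T,\lfloor\log_2K\rfloor\}$ and start with $2^m$ target shards. In each of the first $m$ rounds, split the targets into two halves and keep a half whose $p$-mass is at most $1/2$. Withdraw from all other shards, with $\pi=1/2$. The last remaining target has deficit at least $m\beta\gamma/2$. Mirror in the remaining rounds.
\end{proof}

The sharp attacks need two more facts. For weights $v_i$ we write $v(A)=\sum_{i\in A}v_i$.

\begin{lemma}\label{lem:groups}
Let a finite set carry positive weights $v_i$ of total at least $\tau>0$. It can be partitioned into groups $A$ with $\tau\le v(A)\le2\tau+\max_{i\in A}v_i$.
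\end{lemma}

\begin{proof}
Add elements to a group until its weight reaches $\tau$, then start a new group. Each completed group $A$ has weight below $\tau+\max_{i\in A}v_i$. Any leftover elements weigh less than $\tau$ in total. Add them to the last completed group.
\end{proof}

\begin{lemma}\label{lem:rate}
For $0<\varepsilon<\rho/20$ there is $b>0$ such that
\[
1-e^{-b}=(1-5\varepsilon)\gamma b,\qquad 1-e^{-b}\ge\rho,\qquad\gamma b\ge\rho,\qquad\frac\beta b\ge\kappa\Bigl(1-\frac{20\varepsilon}\rho\Bigr).
\]
\end{lemma}

\begin{proof}
Let $\chi(x)=x/(1-e^{-x})=\frac x2+\frac x2\coth\frac x2$. The second summand is increasing for $x>0$, so $\chi(x')-\chi(x)\ge(x'-x)/2$ when $x'\ge x>0$. Put $a=\rho/\gamma$. Then $\chi(a)=1/\gamma$, $1-e^{-a}=\rho$ and $\beta/a=\kappa$. Define $b>a$ by $\chi(b)=1/(\gamma(1-5\varepsilon))$. This gives the first three claims. Since $1/(1-5\varepsilon)\le1+10\varepsilon$, we have $b-a\le20\varepsilon/\gamma$. That is, $b\le a(1+20\varepsilon/\rho)$, which gives the fourth.
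\end{proof}

\subsection{Proof of Theorem~\ref{thm:converse}}
\label{app:converse}

Let $\varepsilon=\sqrt{\ln K/(\rho T)}$ and $M=162/\rho$. After multiplication by $T$, the theorem asks the adversary to force
\begin{equation}\label{eq:goal}
\max_iD_i(T)\ge\kappa\ln(K/M)-\frac{20\varepsilon}{\rho}\,\kappa\ln K .
\end{equation}
If $K\le M$ or $\varepsilon\ge\rho/20$, the right side is not positive and mirroring suffices. Otherwise take $b$ from Lemma~\ref{lem:rate} and define
\[
w_i(t)=\frac MK\,e^{bD_i(t)/\beta},\qquad F(t)=\sum_i\bigl(w_i(t)+w_i(t)^2\bigr).
\]
Initially all $w_i<1$ and $F\ge M$.

\smallskip
\noindent\textbf{One round.} We claim that if all $w_i\le1$ and $F\ge M$, then the adversary can make the next value $F'$ at least $(1+2\rho\varepsilon^2)F$.

Put $v_i=w_i+2w_i^2$ and $V=\sum_iv_i$. Then $V\ge F\ge M$ and $v_i\le3w_i\le3$. Partition the shards by Lemma~\ref{lem:groups} with $\tau=\varepsilon V$. The numbers $p(A)$ and $v(A)/V$ both sum to $1$ over the groups, so some group $A$ has
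\[
p(A)\ge\pi:=v(A)/V .
\]
Here $\pi\le2\varepsilon+3/V<1$. The adversary withdraws from $A$.

For $i\notin A$, the weight $w_i$ is multiplied by at least $e^{\gamma b\pi}$. So $w_i+w_i^2$ increases by at least $\gamma b\pi v_i$. For $i\in A$, the weight is multiplied by at least $e^{-b}$. So $w_i+w_i^2$ decreases by at most
\[
(1-e^{-b})w_i+(1-e^{-2b})w_i^2=(1-e^{-b})\bigl(v_i-(1-e^{-b})w_i^2\bigr)\le(1-5\varepsilon)\gamma b\,(v_i-\rho w_i^2).
\]
Let $Q=\sum_{i\in A}w_i^2$. Summing over the shards and using $1-5\varepsilon\ge1/2$ gives
\begin{align}
F'-F&\ge\gamma b\Bigl[\pi\bigl(V-v(A)\bigr)-(1-5\varepsilon)\bigl(v(A)-\rho Q\bigr)\Bigr]\notag\\
&\ge\gamma b\Bigl[5\varepsilon v(A)+\frac{\rho Q}{2}-\frac{v(A)^2}{V}\Bigr].\label{eq:gain}
\end{align}
We bound the last term in two cases.
\begin{itemize}
\item If $\max_{i\in A}v_i\le\varepsilon V$, then $v(A)\le3\varepsilon V$, so $v(A)^2/V\le3\varepsilon v(A)$.
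\item Otherwise $v(A)\le3\max_{i\in A}v_i\le9\max_{i\in A}w_i$, so $v(A)^2/V\le81Q/M=\rho Q/2$.
\end{itemize}
In both cases \eqref{eq:gain} gives $F'-F\ge2\gamma b\varepsilon v(A)\ge2\rho\varepsilon^2V\ge2\rho\varepsilon^2F$. This proves the claim.

\smallskip
\noindent\textbf{All rounds.} The adversary plays this move until some $w_i$ exceeds $1$, and mirrors afterwards. Suppose that all weights stayed at most $1$ up to and including time $T$. Then
\[
2K\ge F(T)\ge M(1+2\rho\varepsilon^2)^T\ge Me^{\rho\varepsilon^2T}=MK ,
\]
which is false. So some $w_i(t)>1$ with $t\le T$, and for this shard
\[
D_i(T)\ge D_i(t)>\frac\beta b\ln\frac KM\ge\kappa\Bigl(1-\frac{20\varepsilon}\rho\Bigr)\ln\frac KM .
\]
This implies \eqref{eq:goal}. The last sentence of the theorem follows by combining the bound with Theorem~\ref{thm:main}. \qed

\subsection{Proof of the converse in Theorem~\ref{thm:window}}
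\label{app:window}

Let
\[
\varepsilon=\max\Bigl\{\frac1{\ln(KL)},\ \sqrt{\frac{72\ln K}{\rho L}}\Bigr\}.
\]
Note that $\ln\ln(KL)\ge\ln\ln4>0$. If $\varepsilon\ge\rho/20$, the bracket in the theorem is negative for a large enough $C$, and mirroring suffices. Otherwise take $b$ from Lemma~\ref{lem:rate} and define
\[
X_i(t)=\max_{0\le s\le t}\frac{D_i(t)-D_i(s)}{\beta},\qquad w_i=e^{bX_i},\qquad F=\sum_iw_i+\frac1\varepsilon\max_iw_i .
\]
Each round replaces $X_i$ by $\max\{0,X_i+\xi_i\}$. In particular $w_i\ge1$ at all times.

\smallskip
\noindent\textbf{One round.} Let $j$ maximize $w_j$ and let $B$ be the set of all other shards. Put $v_j=(1+1/\varepsilon)w_j$, and $v_i=w_i$ for $i\in B$. Then $F=\sum_iv_i$, and $v_i\le\varepsilon F$ for $i\in B$. The next value of the potential satisfies $F'\ge\sum_iv_ie^{b\xi_i}$. Let $U=v(B)$, $\omega=U/F$ and $P=(1-\varepsilon)\omega$. We claim that the adversary can ensure
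\begin{equation}\label{eq:pump}
F'\ge F+gU,\qquad\text{where }g=\rho\varepsilon^2/8 .
\end{equation}

\emph{Case 1: $p(B)\ge P$.} Partition $B$ by Lemma~\ref{lem:groups} with $\tau=\varepsilon U$. Every group has $\varepsilon U\le v(A)\le3\varepsilon F$. The numbers $(1-\varepsilon)v(A)/F$ sum to $P$, so some group has $p(A)\ge\pi:=(1-\varepsilon)v(A)/F$. Withdrawing from it gives
\begin{align*}
F'-F&\ge\gamma b\pi\bigl(F-v(A)\bigr)-(1-e^{-b})v(A)\\
&\ge\gamma b\,v(A)\bigl[(1-\varepsilon)(1-3\varepsilon)-(1-5\varepsilon)\bigr]\ \ge\ \gamma b\varepsilon\,v(A)\ \ge\ \rho\varepsilon^2U .
\end{align*}

\emph{Case 2: $p(B)<P$.} Tilt toward $B$ with $\sigma=\varepsilon/4$. Since $P\le\omega$,
\[
\sum_iv_iy_i=\sigma F(\omega-P)=\sigma\varepsilon U,\qquad
\sum_iv_iy_i^2=\sigma^2F\bigl[\omega(1-P)^2+(1-\omega)P^2\bigr]\le\sigma^2U .
\]
Hence $F'-F\ge b\sum_iv_i\xi_i\ge\gamma b(\sigma\varepsilon-2\sigma^2)U\ge\rho\varepsilon^2U/8$. This proves \eqref{eq:pump}.

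\smallskip
\noindent\textbf{All rounds.} Let $R=\rho\varepsilon^3KL/128$ and $H=2R/\varepsilon=gKL/8$. The adversary plays as above until some $w_i$ exceeds $R$, and mirrors afterwards. Suppose that all $w_i(t)\le R$ for $0\le t\le L$. Then all $v_i\le H$, so throughout this period
\[
F\le KH,\qquad U\ge F-H,\qquad U\ge K-1\ge K/2 .
\]
By \eqref{eq:pump}, after $\lceil L/2\rceil$ rounds we have $F\ge gKL/4=2H$. From then on $U\ge F/2$. So each of the remaining $\lfloor L/2\rfloor\ge L/3$ rounds multiplies $F$ by at least $1+g/2\ge e^{g/3}$. Since $gL\ge9\ln K$, we obtain $F(L)\ge2He^{gL/9}\ge2KH$, a contradiction.

Therefore there are a shard $i$ and times $0\le s\le t\le L$ with $D_i(t)-D_i(s)\ge(\beta/b)\max\{0,\ln R\}$. The adversary mirrors after time $t$, and $t\le s+L$. Hence
\[
D_i(s+L)-D_i(s)\ge\kappa\Bigl(1-\frac{20\varepsilon}\rho\Bigr)\ln R
\ge\kappa\Bigl(1-\frac{20\varepsilon}\rho\Bigr)\Bigl(\ln(KL)-3\ln\ln(KL)-\ln\frac{128}\rho\Bigr),
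\]
where we used $\varepsilon\ge1/\ln(KL)$. Substituting the value of $\varepsilon$ and dividing by $L$ gives the stated bound, with $C$ depending only on $\rho$. \qed

\subsection{Proof of Theorem~\ref{thm:dist}}
\label{app:dist}

\subsubsection*{An inequality for the realized allocation}

We show that for every honest allocation $p$ and every adversarial response,
\begin{equation}\label{eq:root}
\sum_ip_i\sqrt{\varphi(r_i)}\ge\sqrt{\varphi(\gamma)} .
\end{equation}
For $z\ge1$ let $\Phi(z)=\varphi(1/z)$ and $y=\lambda/z\in(0,3/2]$. Then
\[
\Phi=1-e^{-y},\qquad\Phi'=-\frac{ye^{-y}}z,\qquad\Phi''=\frac{y(2-y)e^{-y}}{z^2}.
\]
The function $\sqrt\Phi$ is decreasing. It is convex where $2\Phi\Phi''\ge(\Phi')^2$, that is, where $2(e^y-1)(2-y)\ge y$. This holds because $e^y-1\ge y$ and $2-y\ge1/2$. By \eqref{eq:harmonic}, $\sum_{i:\,p_i>0}p_i/r_i\le1/\gamma$. Jensen's inequality now gives \eqref{eq:root}.

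\subsubsection*{The cost of sampling}

Fix a round and condition on the past, so that $q$ is fixed and all $q_i>0$. Let $Y=\sum_i\theta_ip_i^2/q_i>0$. By the Cauchy--Schwarz inequality and \eqref{eq:root},
\[
Y\cdot\sum_i\frac{q_i}{\theta_i}\varphi(r_i)\ge\Bigl(\sum_ip_i\sqrt{\varphi(r_i)}\Bigr)^2\ge\varphi(\gamma).
\]
The variable $np_i$ is binomial with parameters $n$ and $q_i$, so $\E p_i^2=(1-1/n)q_i^2+q_i/n$. Since $\theta_i\le1$,
\[
\E Y=\Bigl(1-\frac1n\Bigr)\sum_i\theta_iq_i+\frac Sn\le\frac{n-1+S}{n}=\frac1\alpha .
\]
Using $\E[1/Y]\ge1/\E Y$, we conclude that against every adversary
\begin{equation}\label{eq:stoch}
\E\sum_i\frac{q_i}{\theta_i}\varphi(r_i)\ge\alpha\varphi(\gamma).
\end{equation}

\subsubsection*{The supermartingale}

Let $W(t)=\sum_i\exp\bigl(\lambda\sum_{j\le t}(h_i-r_i(j))\bigr)$ and $Z(t)=\sum_k\theta_ku_k(t)$. The quantities $u_i(t)$ and $Z(t)$ are determined before round $t$, and
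\[
W(t)=\sum_iu_i(t)\bigl(1-\varphi(r_i(t))\bigr),\qquad W(t-1)=\sum_iu_i(t)\bigl(1-\varphi(h_i)\bigr).
\]
By the definitions of $h_i$ and $q_i(t)$,
\[
W(t)-W(t-1)=Z(t)\Bigl[\alpha\varphi(\gamma)-\sum_i\frac{q_i(t)}{\theta_i}\varphi(r_i(t))\Bigr].
\]
By \eqref{eq:stoch}, $W$ is a nonnegative supermartingale, and $W(0)=K$. Ville's maximal inequality states that such a process satisfies $\Pr[\sup_tW(t)\ge x]\le W(0)/x$. So with probability at least $1-\delta$ we have $W(T)<K/\delta$ for all $T$. Each summand of $W(T)$ is then below $K/\delta$, which is the first inequality in \eqref{eq:distbound}.

The second inequality follows from $x-x^2/2\le1-e^{-x}\le x$, which gives
\[
\lambda h_i\ge\varphi(h_i)=\alpha\theta_i\varphi(\gamma)\ge\alpha\theta_i\lambda\gamma(1-\lambda/2).
\]
Finally, let $\lambda=1$ and all $\theta_i=1$. Then $e^{-h_i}=1-\alpha+\alpha e^{-\gamma}$ and $1-\alpha\le K/n$. Hence
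\[
\gamma-h_i=\ln\bigl(1+(1-\alpha)(e^\gamma-1)\bigr)\le\frac Kn\cdot2\gamma=\frac{2K}N ,
\]
which gives \eqref{eq:disthom}. \qed

\subsection{Proof of Proposition~\ref{prop:sampling}}
\label{app:sampling}

Fix a round and condition on the past. Let $B=\{i:p_i<1/K\}$ and
\[
d=\frac{|B|}K-p(B)=\frac12\sum_i\Bigl|p_i-\frac1K\Bigr| .
\]
The adversary tilts toward $B$ with $P=p(B)$ and $\sigma=d/4$. The average of the $y_i$ over the shards is $\sigma d$, and $y_i^2\le\sigma^2$. By Lemma~\ref{lem:moves},
\begin{equation}\label{eq:avg}
\frac1K\sum_i(\gamma-r_i)\ge\beta\gamma(\sigma d-2\sigma^2)=\frac{\beta\gamma d^2}{8}.
\end{equation}

Let $\nu=n/K\in[1,n/2]$. We claim that any binomial variable $X$ with $n$ trials has $\E|X-\nu|\ge\sqrt\nu/19$. Let $m=\E X$. If $|m-\nu|\ge\nu/2$, then $\E|X-\nu|\ge\nu/2$ and the claim holds. Otherwise $\nu/2<m<3n/4$, so the variance satisfies $s^2=m(1-m/n)\ge\nu/8\ge1/8$. The fourth central moment of a binomial variable is at most $3s^4+s^2$, which here is at most $11s^4$. By H\"older's inequality,
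\[
\E|X-m|\ge\frac{s^3}{(\E(X-m)^4)^{1/2}}\ge\frac{s}{\sqrt{11}}\ge\sqrt{\frac{\nu}{88}} .
\]
Also $\E|X-m|\le\E|X-\nu|+|\nu-m|\le2\,\E|X-\nu|$. Since $2\sqrt{88}<19$, the claim follows.

Applying the claim to each $np_i$ gives $\E d\ge K\sqrt\nu/(38n)=\sqrt{K/n}\,/38$. As $\E d^2\ge(\E d)^2$, the expectation of \eqref{eq:avg} is at least $\beta\gamma K/(8\cdot38^2\,n)\ge\beta K/(12000N)$. Average over the rounds, and bound the minimum over the shards by their mean. \qed

\end{document}
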